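# A Spectral Dichotomy for Learning Linear-Quadratic Control under Sensor and Actuator Clock Offsets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast an optimal controller can be learned when both the sampling and the actuation instants carry small, unknown, time-varying offsets. The data are $N$ samples of one trajectory, with bounded inputs and Gaussian measurement noise of known variance. The offsets are arbitrary, but do not depend on the noise or on the learner's randomization. For a stable, controllable linear plant of order at least two, sampled without aliasing, the local minimax error of the optimal gain obeys a dichotomy. If the plant has a non-real pole, the error is $N^{-1/2+o(1)}$, which is the exponent obtained with exact clocks. If all poles are real, the error tends to zero more slowly than every power of $N$, however small the positive offset bound is. The upper bounds also hold for the parameters of analytic nonlinear plants that have a stable, controllable linearization and satisfy a step-response identifiability condition.**

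## I. Introduction

The learning component of a cyber-physical system knows time only through time stamps. Clocks drift, synchronization protocols reset them, and schedulers add jitter. A state is therefore not measured, and a command is not executed, exactly when the record says so. These errors persist as data accumulate, and they need not follow a known statistical law.

Fotiadis, Kanellopoulos, Vamvoudakis and Hugues [1] raised the question of what such errors do to reinforcement learning (RL). They showed that off-policy policy iteration reaches any prescribed accuracy if the offsets are small enough for that accuracy. In a given system, however, the hardware fixes the offset bound, and only the amount of data can grow. We ask whether the optimal policy can then still be learned, and at what rate. The answer turns out to depend on whether the plant oscillates.

*Related Work:* The closest work is [1], which analyzes the algorithm of [2], together with its extension to games and quantized data [3]. Both give continuity in the offset bound, rather than convergence at a fixed bound. Controller design for a known plant with an imperfect clock is studied in [4]–[6]. With exact sampling times, continuous-time linear systems can be identified at the optimal rate $N^{-1/2}$ [7], and finite-sample bounds are available for off-policy policy iteration [8]. Estimation from jittered samples has been studied under stochastic models of the jitter [9]–[11]. We know of no earlier minimax rates for learning a controller when both clocks have arbitrary bounded offsets.

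Several of our tools are borrowed. Removing Gaussian noise with Hermite polynomials, and proving lower bounds with moment-matched priors, are standard in measurement-error models and functional estimation [12]–[14]. Weierstrass functions are used in sampling theorems for Fock spaces and their polyanalytic versions [15], [16], and Lemma 3 is in that tradition. Coman and Poletsky [17] showed that polynomial estimates on the curve $(e^{t},e^{\alpha t})$ deteriorate when $\alpha$ is very close to a rational. A related resonance drives our lower bound.

*Contributions:* We consider one sensor clock and one actuator clock, neither of them exact, in the sampled-data model of Section II.

1. We give a model-based, off-policy scheme for locally stable analytic plants with finitely many unknown parameters. Under controllability and identifiability assumptions, its error tends to zero at a fixed, sufficiently small offset bound. If the linearization has a non-real eigenvalue, the error is at most $N^{-1/2+o(1)}$ (Theorem 1).
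2. On any neighborhood of a stable linear plant of order $n\ge2$ with real poles, no learner with bounded inputs attains a uniform polynomial rate, even if it explores adaptively (Theorem 2).
3. These bounds determine the local minimax exponent at every stable, controllable, non-aliased linear plant with $n\ge 2$, for all small positive offset bounds (Theorem 3).

The mechanism is as follows. Moments of a mode $e^{\lambda t}$ and its conjugate reveal the Laplace transform of the timing errors at the points $p\lambda+q\bar\lambda$. For non-real $\lambda$, moments of degree at most $d$ give about $d^2$ points of a planar lattice. Commensurate real poles give only $O(d)$ points. Noise makes moments of high degree very expensive, and this difference decides the rate.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm i=\sqrt{-1}$. For a multi-index $\alpha$, $x^\alpha=\prod_l x_l^{\alpha_l}$ and $|\alpha|=\sum_l\alpha_l$. The positive constants $C,c$ may change from line to line. They and the $o(1)$ terms are uniform over the unknown parameter and the offset sequences, and the constants do not depend on $N$. Throughout, $N$ is sufficiently large.

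## II. Problem Formulation and Preliminaries

### A. Sensor and Actuator Clocks

Consider the plant

$$\dot x=f(x,\theta)+g(x,\theta)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

The parameter $\theta$ is unknown and lies in a closed Euclidean ball $\Theta$ of positive radius centered at $\theta_0$. The functions $f,g$ are known and real analytic near $\{0\}\times\Theta$, and $f(0,\theta)=0$. Put $A_\theta=\partial_xf(0,\theta)$ and $B_\theta=g(0,\theta)$, and write $A_0,B_0$ for their values at $\theta_0$. In the *linear case*, $\dot x=Ax+Bu$, and $\theta=(A,B)$ consists of all entries of the two matrices.

**Assumption 1.** The matrix $A_0$ is Hurwitz, and $(A_0,B_0)$ is controllable. □

Fix a nominal period $h>0$ and an offset bound $0<\Delta\le h/8$. The $k$-th sample and the $k$-th actuator update occur at the physical times

$$t_k^s=kh+\delta_k^s,\qquad t_k^a=kh+\delta_k^a,\qquad |\delta_k^s|,|\delta_k^a|\le\Delta .$$

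The plant rests at the origin until $t_0^a$, and $u(t)=u_k$ on $[t_k^a,t_{k+1}^a)$. The sensors report

$$y_k=x(t_k^s)+\sigma w_k,\qquad k=0,\dots,N,$$

where $\sigma>0$ and the $w_k$ are independent standard Gaussian vectors.

**Definition 1.** A *learner* chooses each $u_k$, with $|u_k|\le\bar u$, as a function of $y_0,\dots,y_{k-1}$ and of private randomness. After $y_N$, it returns an estimate. It knows $f,g,\Theta,h,\Delta,\sigma$ and the input bound $\bar u>0$. □

The offsets are unknown deterministic sequences. They may depend on $N$, the plant and the learning algorithm, but not on the realized noise or private randomness.

### B. Optimal Control and Minimax Error

For known $Q,R\succ0$, the target is the continuous-time feedback $\mu^\star_\theta$ that minimizes $\int_0^\infty(x^{\mathrm T}Qx+u^{\mathrm T}Ru)\,\mathrm dt$. In the linear case, $\mu_\theta^\star(x)=-K_\theta x$ with $K_\theta=R^{-1}B^{\mathrm T}P$, where $P$ is the stabilizing solution of

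$$A^{\mathrm T}P+PA-PBR^{-1}B^{\mathrm T}P+Q=0.$$

By the implicit function theorem, $K_\theta$ is real analytic on the set of stabilizable pairs. It is unchanged when $(A,B)$ is multiplied by a positive scalar. We study the local minimax error

$$\mathcal R_N(\Theta,\Delta)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \sup_{\delta^s,\delta^a}\ \mathbb E\|\hat K-K_\theta\| .$$

### C. Step Responses

Let $X(\tau;\theta,u)$ be the state at time $\tau$ under the constant input $u$, starting from rest. For a unit vector $v$ and small $\rho$, expand

$$X(\tau;\theta,\rho v)=\sum_{j\ge1}\rho^jX_j(\tau;\theta,v),\qquad X_1=(e^{A_\theta\tau}-I)A_\theta^{-1}B_\theta v .$$

Each $X_j$ solves $\dot X_j=A_\theta X_j+(\text{a polynomial in }X_1,\dots,X_{j-1})$ with $X_j(0)=0$. By induction, $X_j$ is jointly analytic in $(\tau,\theta)$ and entire in $\tau$, with $|X_j|\le C_je^{C_j|\tau|}$ on $\mathbb C\times\Theta$.

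The next assumption takes the place of persistence of excitation. It says that exactly timed step responses determine, to first order, the parameter and one constant offset.

**Assumption 2.** If $\partial_\theta X_j(kh;\theta_0,v)\vartheta+b\,\partial_\tau X_j(kh;\theta_0,v)=0$ for all $j,k\ge1$ and all unit vectors $v$, then $\vartheta=0$ and $b=0$. □

Finitely many of these linear conditions suffice. Hence there are an integer $H$, a finite set $\mathcal V$ of unit vectors containing the coordinate vectors, and $c_0>0$ such that

$$\max_{1\le j,k\le H,\ v\in\mathcal V}\big|\partial_\theta X_j(kh;\theta,v)\vartheta+b\,\partial_\tau X_j(kh;\theta,v)\big|\ge c_0|\vartheta| \tag{2}$$

for all $\vartheta,b$ and all $\theta$ near $\theta_0$.

**Lemma 1.** *In the linear case, let Assumption 1 hold, and let $h|\operatorname{Im}\lambda|<\pi$ for every eigenvalue $\lambda$ of $A_0$. Then Assumption 2 holds.*

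*Proof.* Put $\Phi=e^{Ah}$ and $G=-A^{-1}B$. Near $A_0$ we have $A=h^{-1}\operatorname{Log}\Phi$, so $A$ is a polynomial in $\Phi$. Let a prime denote the derivative along $\vartheta$ at $\theta_0$. The conditions with $j=1$ read

$$G'-(\Phi^kG)'-bA\Phi^kG=0,\qquad k\ge1 .$$

Letting $k\to\infty$ gives $G'=0$, so $(\Phi^k)'G=-bA\Phi^kG$. The identity $(\Phi^{k+1})'=\Phi'\Phi^k+\Phi(\Phi^k)'$ then gives $\Phi'\Phi^kG=0$ for $k\ge1$.

The columns of the matrices $\Phi^kG$, $k\ge1$, span a space invariant under $\Phi$, $\Phi^{-1}$ and $A$. This space contains the columns of $B$, so it is $\mathbb R^n$. Thus $\Phi'=0$, whence $A'=0$, $B'=0$ and $b=0$. ■

## III. Main Results

### A. Learning Scheme

In this subsection and the next, Assumptions 1–2 hold. The ball $\Theta$ is small enough that (2) holds on it, all pairs $(A_\theta,B_\theta)$ are controllable, and the $A_\theta$ share a strict quadratic Lyapunov function. The constants do not depend on $\Delta$, and remain valid when $\Theta$ shrinks. Set

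$$L=\lceil\log^2N\rceil,\quad D=\lceil(\log N)^{0.6}\rceil,\quad J=\lceil(\log N)^{0.8}\rceil,$$

$$\rho_a=\frac aJ\,e^{-(\log N)^{0.3}}\quad(1\le a\le J),\qquad \mathcal T=\{L,\dots,N-L\}.$$

The scheme does not estimate individual offsets. It works with the empirical distribution $\nu_k$ of the lags $t^s_{i+k}-t^a_i$, $i\in\mathcal T$, for $1\le k\le H$. This distribution is supported in $I_k=[kh-2\Delta,kh+2\Delta]$. Put $b_k=\int(\tau-kh)\,\mathrm d\nu_k$. The sums defining $b_k$ and $b_1$ differ in at most $2H$ sensor offsets, so

$$|b_k-b_1|\le Hh/N . \tag{3}$$

A *candidate* is a tuple $(\theta,\nu_1,\dots,\nu_H)$, where $\theta\in\Theta$ and the $\nu_k$ are probability measures on $I_k$ satisfying (3). Its *features* are

$$\int X_j(\tau;\theta,v)\,\mathrm d\nu_k\quad(j\le H),\qquad \int X_1(\tau;\theta,v)^\alpha\,\mathrm d\nu_k\quad(1\le|\alpha|\le D), \tag{4}$$

for $k\le H$ and $v\in\mathcal V$. Each scalar feature is a Taylor coefficient, of order at most $D$, of one of the functions

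$$m_{k,v,\alpha}(\rho)=\int X(\tau;\theta,\rho v)^\alpha\,\mathrm d\nu_k .$$

Finally, let $\mathrm{He}_\alpha(y)=\mathbb E(y+\mathrm i\sigma w)^\alpha$ with $w$ standard Gaussian. These Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_\alpha(x+\sigma w)=x^\alpha$.

---

**Algorithm 1** Learning with Unknown Clocks

1. Independently mark each tick $0,\dots,N$ with probability $1/L$, and give it an independent uniform label $(a,v)\in\{1,\dots,J\}\times\mathcal V$. Call $i\in\mathcal T$ a *start* if it is marked and no other tick in $[i-L,i+L]$ is marked.
2. At a start $i$ with label $(a,v)$, apply $u_i=\dots=u_{i+H}=\rho_av$. Apply zero input otherwise.
3. With $p_N=(1-1/L)^{2L}/(LJ|\mathcal V|)$, compute
$$\hat m_{k,v,\alpha}(\rho_a)=\frac1{p_N|\mathcal T|}\sum_{\text{starts } i\text{ with label }(a,v)}\mathrm{He}_\alpha(y_{i+k}).$$
4. Interpolate these values by a polynomial in $\rho$ of degree at most $J-1$. Estimate the features (4) by the corresponding coefficients.
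5. Choose a candidate whose features minimize the maximum deviation from these estimates, up to $1/N$. Return its parameter $\hat\theta$ and the policy $\mu^\star_{\hat\theta}$.

---

Step 5 can be carried out on a finite net of the feature set. We make no claim about its computational cost.

**Lemma 2.** *Let $\hat e$ be the largest error among the estimated features of the true candidate. Then $\mathbb E\min(\hat e,1)\le N^{-1/2+o(1)}$.*

*Proof.* Near the origin, the square root $U$ of the common Lyapunov function satisfies $\dot U\le-cU+C|u|$. Hence the state remains $O(\rho_J)$. Starts are more than $L$ ticks apart, so the state at each start is at most $Ce^{-cL}\le N^{-3}$. By Grönwall's inequality, the states used in Step 3 differ by $O(N^{-3})$ from the ideal values $X(t^s_{i+k}-t^a_i;\theta,\rho_av)$. Substituting the ideal values changes the law of the data by $O(1/N)$ in total variation, so we may make this substitution.

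Each $i\in\mathcal T$ is a start with a given label with probability $p_N$. Thus $\hat m_{k,v,\alpha}(\rho_a)$ is unbiased. The contributions of ticks more than $2L$ apart are independent, and $\mathbb E\,\mathrm{He}_\alpha(x+\sigma w)^2\le(CD)^D$ for $|x|\le1$. The variance is therefore at most

$$\frac{(4L+1)(CD)^D}{p_N|\mathcal T|}=N^{-1+o(1)} .$$

There are $N^{o(1)}$ such averages, so their largest error has mean at most $N^{-1/2+o(1)}$.

The function $m_{k,v,\alpha}$ is holomorphic and bounded by $1$ on a fixed disc around $\rho=0$. At the nodes, it differs from its Taylor polynomial of degree $J-1$ by at most $2(C\rho_J)^J\le1/N$. For $j\le D$, the coefficient of $\rho^j$ in a Lagrange basis polynomial is at most $(J+1)!\,(J/\rho_J)^D=N^{o(1)}$ in modulus. Step 4 thus amplifies the errors by at most $N^{o(1)}$. ■

### B. Convergence Properties

It remains to show that candidates with close features have close parameters. An error in a pole moves the lattice $p\lambda+q\bar\lambda$, and this effect must be separated from an error in the lag distribution. The next lemma performs the separation.

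**Lemma 3.** *Let $\mathcal K\subset\{\operatorname{Re}\lambda<0,\ \operatorname{Im}\lambda>0\}$ be compact, and let $C_0>0$. There is $C_1$ with the following property. Let $\lambda\in\mathcal K$, $z_{pq}=p\lambda+q\bar\lambda$ and $0<\eta\le1/2$. Suppose that $F_0,F_1$ are entire, that $|F_0(z)|,|F_1(z)|\le C_0e^{C_0|z|}$, and that*

$$|F_0(z_{pq})+qF_1(z_{pq})|\le\eta\quad\text{for all integers }0\le p,q\le C_1\sqrt{\log(1/\eta)} .$$

*Then, for every $\varrho>0$ and $\gamma\in(0,1)$, we have $\max_{|z|\le\varrho}|F_0(z)|\le C\eta^{1-\gamma}$, where $C$ depends only on $\mathcal K,C_0,\varrho,\gamma$.*

*Proof.* We may assume that $\ell=\log(1/\eta)$ is large.

*Step 1: An exact formula for $F_1$.* Let $\Gamma=\mathbb Z\lambda+\mathbb Z\bar\lambda$. We use two classical facts about the Weierstrass functions of $\Gamma$ (see [18, Ch. XX], and [15] for the normalization).

- The zeta function $\zeta$ is odd, and its poles are simple, of residue $1$, and located on $\Gamma$. It satisfies $\zeta(z+z_{pq})=\zeta(z)+pa_1+qa_2$, with Legendre's relation $\lambda a_2-\bar\lambda a_1=\pm2\pi\mathrm i$.
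- Multiplying the sigma function by a suitable factor $e^{a_3z^2}$ gives an entire function $S$ whose zeros are simple and located on $\Gamma$, with $S'(0)=1$, such that $|S(z)|e^{-\beta|z|^2}$ is $\Gamma$-periodic. Here $\beta=\pi/(2\operatorname{area}(\mathbb C/\Gamma))$.

These objects depend continuously on $\lambda$, so the bounds below are uniform on $\mathcal K$. Define

$$W(z)=\frac{S(z/2)^2}{S(z)},\qquad Z(z)=\frac{2\lambda\zeta(z/2)-a_1z}{\lambda a_2-\bar\lambda a_1}.$$

The function $W$ has simple zeros on $2\Gamma$ and simple poles on $\Gamma\setminus2\Gamma$, and $|W(z)|e^{\beta|z|^2/2}$ is $2\Gamma$-periodic. The function $Z$ has simple poles on $2\Gamma$ and grows at most linearly away from them. Hence $WZ$ is holomorphic at the points of $2\Gamma$, and $(WZ)(0)=\pm\lambda/(2\pi\mathrm i)\ne0$. For $z_{pq}\notin2\Gamma$, oddness gives $2\zeta(z_{pq}/2)=pa_1+qa_2$, and therefore

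$$Z(z_{pq})=q .$$

Integrate $W(z)\big(F_0(z)+Z(z)F_1(z)\big)/z$ around the parallelogram $\{s\lambda+t\bar\lambda:|s|,|t|\le k+\frac12\}$, with $k$ an integer. By the Gaussian decay of $W$, the integral tends to zero as $k\to\infty$. Writing $U_{pq}=F_0(z_{pq})+qF_1(z_{pq})$, the residue theorem yields

$$F_1(0)=\sum_{p,q\in\mathbb Z}c_{pq}U_{pq},\qquad|c_{pq}|\le Ce^{-c(p^2+q^2)} . \tag{5}$$

The coefficients depend only on $\lambda$, and (5) holds for all entire $F_0,F_1$ of exponential type.

*Step 2: Smallness on a square.* Apply (5) to the translates by $z_{p'q'}$ of $F_0+q'F_1$ and $F_1$. This gives

$$F_1(z_{p'q'})=\sum_{p,q}c_{pq}U_{p'+p,\,q'+q}.$$

Let $d=\lfloor C_1\sqrt\ell/3\rfloor$ and $d\le p',q'\le2d$. The terms with $|p|,|q|\le d$ contribute at most $C\eta$. Since $|U_{pq}|\le Ce^{C(|p|+|q|)}$, the other terms contribute at most $Ce^{Cd-cd^2}$. This is at most $\eta$ if $C_1$ is large. Thus $|F_1|\le C\eta$, and consequently $|F_0|\le Cd\eta$, at all these points $z_{p'q'}$.

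*Step 3: Extrapolation.* Among these points, select a square array of side $k=\lceil(3\ell/\log\ell)^{1/2}\rceil\le d$. Call its points $z_1,\dots,z_M$, where $M=k^2$, and put $\Pi(z)=\prod_i(z-z_i)$. All $|z_i|$ are at most $Cd$. The $j$-th nearest neighbor of a lattice point lies at distance at least $c\sqrt j$, so $|\Pi'(z_i)|\ge(ck)^{M-1}$. For $|z|\le\varrho$, Hermite's interpolation formula reads

$$F_0(z)=\sum_{i=1}^M\frac{F_0(z_i)\,\Pi(z)}{\Pi'(z_i)(z-z_i)}+\frac1{2\pi\mathrm i}\oint_{|\xi|=M}\frac{F_0(\xi)\,\Pi(z)}{\Pi(\xi)(\xi-z)}\,\mathrm d\xi .$$

We have $d/k=O(\sqrt{\log\ell})$ and $d/M=\ell^{-1/2+o(1)}$. The sum is therefore at most

$$CMd\,\eta\,(Cd/k)^{M-1}=\eta\,e^{O(M\log\log\ell)}=\eta^{1-o(1)},$$

and the integral is at most $Ce^{C_0M}(Cd/M)^M=\eta^{3/2-o(1)}$, as $\eta\to0$. ■

The next lemma shows that the features determine averages over the lag distributions, up to a term proportional to the parameter error.

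**Lemma 4.** *Let $\Theta$ and $\Delta$ be sufficiently small. Suppose that the features of two candidates $(\theta,\nu)$ and $(\theta',\nu')$ differ by at most $\eta$, where $\eta\ge1/N$, and put $\varepsilon=|\theta'-\theta|$. Let $\varphi$ be entire with $|\varphi(\tau)|\le C_0e^{C_0|\tau|}$. Then, for $k\le H$,*

$$\Big|\int\varphi\,\mathrm d(\nu_k'-\nu_k)\Big|\le C\varepsilon\Big(\varepsilon+\max_{I_k}|\dot\varphi|\Big)+\mathcal E, \tag{6}$$

*where the constants may depend on $C_0$, and where one may take*

*(a) $\mathcal E=C^D\eta+C2^{-D}$ in all cases;*

*(b) $\mathcal E=C_\gamma(\eta+\varepsilon^2)^{1-\gamma}$ for any $\gamma\in(0,1)$, if $A_0$ has a non-real eigenvalue.*

*The constant $C$ in (6) does not depend on $\gamma$.*

*Proof.* Let $\lambda$ be an eigenvalue of $A_\theta$, and let $l^{\mathrm T}A_\theta=\lambda l^{\mathrm T}$ with $|l|=1$. In case (b), continuity of the spectrum lets us choose $\lambda$ in a fixed compact set $\mathcal K$ as in Lemma 3. By the Hautus test and compactness, some coordinate vector $v$ satisfies $|l^{\mathrm T}B_\theta v|\ge c$. The affine function

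$$\psi(x)=1+\lambda\,\frac{l^{\mathrm T}x}{l^{\mathrm T}B_\theta v}$$

has bounded coefficients. On $I_k$ it satisfies

$$\psi(X_1(\tau;\theta,v))=e^{\lambda\tau},\qquad\psi(X_1(\tau;\theta',v))=e^{\lambda\tau}(1+r(\tau)),\qquad|r(\tau)|\le C\varepsilon . \tag{7}$$

(a) For small $\Theta$ and $\Delta$, both values in (7), multiplied by $e^{-\lambda kh}$, lie in the disc $|z-1|\le1/4$. The function $\varphi(kh+\lambda^{-1}\operatorname{Log}z)$ is holomorphic and bounded on $|z-1|\le1/2$. Its Taylor polynomial of degree $D$ at $1$ has error at most $C2^{-D}$ on the smaller disc. Substituting $z=e^{-\lambda kh}\psi(x)$ gives a polynomial in $x$ whose coefficients have absolute sum at most $C^D$. The second group of features in (4) therefore gives

$$\Big|\int\varphi\big(\tau+\lambda^{-1}\operatorname{Log}(1+r(\tau))\big)\,\mathrm d\nu_k'-\int\varphi\,\mathrm d\nu_k\Big|\le C^D\eta+C2^{-D}.$$

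A first-order Taylor expansion of $\varphi$ at $\tau$ gives (6).

(b) The polynomial $\psi^p\bar\psi^q$ in the real variable $x$ has coefficients of absolute sum at most $C^{p+q}$. For $p+q\le D$, the features and (7) give

$$\Big|\int e^{z_{pq}\tau}(1+r)^p(1+\bar r)^q\,\mathrm d\nu_k'-\int e^{z_{pq}\tau}\,\mathrm d\nu_k\Big|\le C^{p+q}\eta .$$

Here $|e^{z_{pq}\tau}|\le1$ and $(1+r)^p(1+\bar r)^q=1+pr+q\bar r+O(C^{p+q}\varepsilon^2)$. Substituting $p=(z_{pq}-q\bar\lambda)/\lambda$, we obtain

$$|F_0(z_{pq})+qF_1(z_{pq})|\le C^{p+q+1}(\eta+\varepsilon^2), \tag{8}$$

where

$$F_0(z)=\int e^{z\tau}\,\mathrm d(\nu_k'-\nu_k)+\frac z\lambda\int r\,e^{z\tau}\,\mathrm d\nu_k',\qquad F_1(z)=\int\Big(\bar r-\frac{\bar\lambda}\lambda r\Big)e^{z\tau}\,\mathrm d\nu_k' .$$

Both functions are entire and bounded by $Ce^{C|z|}$.

We may assume that $\eta+\varepsilon^2$ is below a threshold depending on $\gamma$, since otherwise (6) holds with a large $C_\gamma$. Put $\eta_1=(\eta+\varepsilon^2)^{1-\gamma/2}$, and let $0\le p,q\le C_1\sqrt{\log(1/\eta_1)}$. Then $p+q\le2C_1\sqrt{\log N}\le D$, and the right side of (8) is at most $\eta_1$. Lemma 3, with exponent $1-\gamma/2$, gives

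$$|F_0(z)|\le C_\gamma(\eta+\varepsilon^2)^{1-\gamma}\quad\text{for }|z|\le2eC_0. \tag{9}$$

Cauchy's estimates give $|\varphi^{(j)}(0)|\le C_0(eC_0)^j$. Termwise integration yields

$$\sum_{j\ge0}\varphi^{(j)}(0)\,\frac{F_0^{(j)}(0)}{j!}=\int\varphi\,\mathrm d(\nu_k'-\nu_k)+\frac1\lambda\int r\,\dot\varphi\,\mathrm d\nu_k' .$$

By (9) and Cauchy's estimates, the left side is at most $C_\gamma(\eta+\varepsilon^2)^{1-\gamma}$ in modulus. The last term is at most $C\varepsilon\max_{I_k}|\dot\varphi|$. ■

We can now bound the error of the scheme at a fixed offset bound.

**Theorem 1.** *Let Assumptions 1–2 hold. There are $r_0,\Delta_0>0$ such that, if $\Theta$ has radius at most $r_0$ and $\Delta\le\Delta_0$, Algorithm 1 satisfies the following bounds, uniformly over $\theta\in\Theta$ and the offset sequences.*

*(a) In all cases, $\mathbb E|\hat\theta-\theta|\le C\,2^{-(\log N)^{0.6}}$.*

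*(b) If $A_0$ has a non-real eigenvalue, then $\mathbb E|\hat\theta-\theta|\le N^{-1/2+o(1)}$.*

*The same bounds hold for $\mathbb E\sup_\Omega|\mu^\star_{\hat\theta}-\mu^\star_\theta|$ on any set $\Omega$ on which the optimal policy exists and is uniformly Lipschitz in $\theta$. In the linear case, they hold for $\mathbb E\|K_{\hat\theta}-K_\theta\|$.*

*Proof.* Let $(\theta,\nu)$ be the true candidate and $(\hat\theta,\nu')$ the fitted one. Their features differ by at most $\eta=2\hat e+1/N$. Put $\varepsilon=|\hat\theta-\theta|$.

Fix $j,k\le H$ and $v\in\mathcal V$. Write $Y=X_j(\cdot\,;\theta,v)$, $\hat Y=X_j(\cdot\,;\hat\theta,v)$ and $\varphi(\tau)=Y(\tau)-\dot Y(kh)\tau$. Then

$$\int\hat Y\,\mathrm d\nu_k'-\int Y\,\mathrm d\nu_k=\int(\hat Y-Y)\,\mathrm d\nu_k'+\dot Y(kh)(b_k'-b_k)+\int\varphi\,\mathrm d(\nu_k'-\nu_k).$$

The left side is $O(\eta)$. We treat the three terms on the right in turn.

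- The first equals $\partial_\theta X_j(kh;\theta,v)(\hat\theta-\theta)+O(\Delta\varepsilon+\varepsilon^2)$.
- By (3), the second equals $b\,\dot Y(kh)+O(1/N)$, where $b=b_1'-b_1$ does not depend on $j,k,v$.
- Lemma 4 applies to each component of the third, with $\max_{I_k}|\dot\varphi|\le C\Delta$.

Inequality (2) now gives $c_0\varepsilon\le C(\eta+\Delta\varepsilon+\varepsilon^2+\mathcal E)$. For small $r_0$ and $\Delta_0$, it follows that

$$\varepsilon\le C(\eta+\mathcal E). \tag{10}$$

Since $\varepsilon$ is bounded, Lemma 4(a) gives $\varepsilon\le C^D\min(\eta,1)+C2^{-D}$. As $C^D=N^{o(1)}$, Lemma 2 proves (a).

For (b), suppose that $\eta\le1$, and first use Lemma 4(b) with $\gamma=1/4$. Then (10) gives $\varepsilon\le C(\eta^{3/4}+\varepsilon^{3/2})$. After one further reduction of $r_0$, we obtain $\varepsilon\le C\eta^{3/4}$, and hence $\varepsilon^2\le C\eta$. Using (10) again with an arbitrary $\gamma$ gives

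$$\varepsilon\le C_\gamma\min(\eta,1)^{1-\gamma},$$

which also holds trivially when $\eta>1$. Jensen's inequality and Lemma 2 prove (b), since $\gamma$ is arbitrary. The statements about policies follow from Lipschitz continuity. ■

### C. Limits of Learning for Plants with Real Poles

We now consider the linear case with $n\ge2$. Suppose that $A_0$ has only real eigenvalues and that $A$ is Hurwitz throughout $\Theta$. In this subsection, constants may also depend on $\Theta$ and $\Delta$.

We construct two plants with different optimal gains, together with two distributions of offsets that make their data almost identical. For an invertible $V$, a matrix $G\in\mathbb R^{n\times m}$ and a negative diagonal matrix $\Lambda$, let $K(\Lambda)$ be the optimal gain of

$$\dot x=V\Lambda V^{-1}(x-Gu). \tag{11}$$

Put $E=\operatorname{diag}(1,0,\dots,0)$. The first lemma provides a plant with commensurate poles.

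**Lemma 5.** *The interior of $\Theta$ contains a plant (11) with $\Lambda=-\omega\operatorname{diag}(n_1,\dots,n_n)$, where $\omega>0$ and the $n_l$ are positive integers, such that $\frac{\mathrm d}{\mathrm d\kappa}K(\Lambda+\kappa E)\ne0$ at $\kappa=0$.*

*Proof.* The triples $(V,\Lambda,G)$ with $\det V>0$ form a connected manifold, on which $K$ is real analytic. Perturbing the diagonal of a real Schur form of $A_0$ shows that a nonempty open set of triples gives plants in the interior of $\Theta$.

We claim that $\partial K/\partial\lambda_1$ is not identically zero, where $\lambda_l$ denotes the $l$-th diagonal entry of $\Lambda$. The part of $K$ that is linear in $G$ is $-R^{-1}G^{\mathrm T}A^{\mathrm T}P_0$, where $A^{\mathrm T}P_0+P_0A+Q=0$. If the claim failed, $A^{\mathrm T}P_0$ would not depend on $\lambda_1$. However,

$$(V^{\mathrm T}A^{\mathrm T}P_0V)_{12}=-\frac{\lambda_1}{\lambda_1+\lambda_2}(V^{\mathrm T}QV)_{12},$$

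which depends on $\lambda_1$ whenever $(V^{\mathrm T}QV)_{12}\neq0$.

By analyticity, $\partial K/\partial\lambda_1\ne0$ on a dense open set. Its intersection with the open set above contains a triple with rational $\Lambda$. ■

The second lemma hides a small shift and dilation of time from a large family of moments.

**Lemma 6.** *Fix $a,\omega>0$ and an integer $j_*\ge0$. There is $C_2$ such that, for every integer $d\ge1$ and all real $\epsilon_1,\epsilon_2$ with $|\epsilon_1|+|\epsilon_2|\le e^{-C_2d}$, there is a probability density $\varpi_{\epsilon_1,\epsilon_2}$ on $[-a,a]$, continuous in $(\epsilon_1,\epsilon_2)$, with*

$$\int_{-a}^ae^{q\omega((1+\epsilon_1)s+\epsilon_2)}s^j\,\varpi_{\epsilon_1,\epsilon_2}(s)\,\mathrm ds=\frac1{2a}\int_{-a}^ae^{q\omega s}s^j\,\mathrm ds \tag{12}$$

*for all integers $|q|\le d$ and $0\le j\le j_*$.*

*Proof.* Let $\omega'=(1+\epsilon_1)\omega\in[\omega/2,2\omega]$ and $f_{qj}(s)=s^je^{q\omega's}$. We first show that the Gram matrix of these functions in $L^2[-a,a]$ has smallest eigenvalue at least $e^{-Cd}$.

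Let $F=\sum c_{qj}f_{qj}$ with $\max|c_{qj}|=1$. Write $F(s)=\sum_js^jF_j(s)$, where each $F_j$ has period $2\pi\mathrm i/\omega'$. For $s\in[0,2\pi\mathrm i/\omega']$, the values $F(s+2\pi\mathrm ik/\omega')$, $0\le k\le j_*$, determine the $F_j(s)$ through a Vandermonde matrix with bounded inverse. The $c_{qj}$ are Fourier coefficients of the $F_j$ on this segment. Hence

$$\max_{|s|\le\varrho}|F|\ge c,\qquad \varrho=a+4\pi(j_*+1)/\omega .$$

Also, $|F|\le e^{Cd}$ on $|s|\le2\varrho$. In the disc $|s|<2\varrho$ slit along $[-a,a]$, the harmonic measure of the slit is at least some $c_1>0$ on $|s|\le\varrho$. The maximum principle for $\log|F|$ gives

$$c\le\Big(\max_{[-a,a]}|F|\Big)^{c_1}e^{Cd}.$$

Thus $\max_{[-a,a]}|F|\ge e^{-Cd}$. Since $|F'|\le e^{Cd}$ on this interval, we get $\|F\|_{L^2}\ge e^{-Cd}$ with a larger $C$. This proves the eigenvalue bound.

Now seek $\varpi_{\epsilon_1,\epsilon_2}=1/(2a)+F$ with $F$ in the real span of the $f_{qj}$. Conditions (12) become

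$$\langle F,f_{qj}\rangle=\frac1{2a}\int_{-a}^a\big(e^{q\omega(s-\epsilon_2)}-e^{q\omega's}\big)s^j\,\mathrm ds .$$

The right sides are at most $e^{Cd}(|\epsilon_1|+|\epsilon_2|)$ in modulus. The unique solution is continuous in $(\epsilon_1,\epsilon_2)$, and satisfies $\max_{[-a,a]}|F|\le e^{Cd}(|\epsilon_1|+|\epsilon_2|)\le1/(2a)$ if $C_2$ is large. The density is therefore nonnegative, and the case $q=j=0$ gives total mass one. ■

If both clocks tick at the same times $t_k$, plant (11) generates the data

$$\xi_0=0,\qquad\xi_{k+1}=Z_k\xi_k+(I-Z_k)V^{-1}Gu_k,\qquad y_k=V\xi_k+\sigma w_k, \tag{13}$$

with $Z_k=e^{\Lambda(t_{k+1}-t_k)}$. The third lemma shows that a learner can hardly detect a change in the distribution of the $Z_k$ that preserves enough moments. Write $\langle z\rangle=\max(|z|,1/|z|)$.

**Lemma 7.** *Fix $C_0>1$ and $\gamma_0\in(0,1)$, and let $0<\kappa\le1/(2C_0)$. Let the matrices $Z_k(z,r)$, $0\le k<N$, be holomorphic on $(\mathbb C\setminus\{0\})\times\mathbb C$, and real for $z>0$, $r\in\mathbb R$. Suppose that, for all $z\neq0$ and $|r|\le1/\kappa$:*

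*(i) $\|Z_k(1,0)\|\le\gamma_0$ for all $k$, and $\|Z_k(z,r)\|\le\gamma_0$ for all but at most two $k$;*

*(ii) $\sum_k\|Z_k(z,r)-Z_k(1,0)\|^2\le C_0\langle z\rangle^{C_0}$.*

*Consider two distributions of $(z,r)$ on $[1/C_0,C_0]\times[-C_0,C_0]$ with equal moments $\mathbb E[z^qr^j]$ for $|q|\le d$ and $0\le j\le j_*$. For every learner, the two resulting joint laws of its private randomness and the data (13) differ in total variation by at most*

$$C\big(d^{-cd}+(C_0\kappa)^{j_*+1}\big),$$

*where $C,c$ do not depend on $N,\kappa,d,j_*$ or the learner.*

*Proof.* Condition on the private randomness, so that $u_k$ is a function of $y_0,\dots,y_{k-1}$. For a given data sequence, define $\xi_k(z,r)$ by the recursion in (13). By (i), (ii) and the input bound, $|\xi_k(z,r)|\le C\langle z\rangle^C$. The difference $\tilde\xi_k=\xi_k(z,r)-\xi_k(1,0)$ satisfies

$$\tilde\xi_{k+1}=Z_k(1,0)\tilde\xi_k+\big(Z_k(z,r)-Z_k(1,0)\big)\big(\xi_k(z,r)-V^{-1}Gu_k\big).$$

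Put $m_k=V\tilde\xi_k/\sigma$. Young's convolution inequality gives

$$\sum_k|m_k|^2\le C\langle z\rangle^C\qquad(|r|\le1/\kappa) \tag{14}$$

for every data sequence.

Let $\mathbb E_0$ denote expectation at $(z,r)=(1,0)$. Under this law, the vectors $w_k=(y_k-V\xi_k(1,0))/\sigma$ are independent standard Gaussians, and $m_k$ depends only on earlier data. For $z>0$ and real $r$, the likelihood ratio with respect to this law is

$$\mathcal L(z,r)=\exp\sum_k\big(w_k^{\mathrm T}m_k-\tfrac12m_k^{\mathrm T}m_k\big).$$

For each data sequence, this expression is holomorphic in $(z,r)$, and

$$|\mathcal L|=\exp\Big(\sum_k\big(w_k^{\mathrm T}\operatorname{Re}m_k-\tfrac12|\operatorname{Re}m_k|^2\big)\Big)\exp\Big(\tfrac12\sum_k|\operatorname{Im}m_k|^2\Big).$$

The first factor has mean one, by successive conditioning. Hence (14) gives $\mathbb E_0|\mathcal L(z,r)|\le\exp(C_3\langle z\rangle^{C_3})$ for $|r|\le1/\kappa$, with a constant $C_3$.

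Expand $\mathcal L=\sum_{q\in\mathbb Z,\,j\ge0}\mathcal L_{qj}z^qr^j$. Apply Cauchy's formula on $|r|=1/\kappa$ and $|z|=(1+|q|)^{\operatorname{sgn}(q)/C_3}$. By Fubini's theorem,

$$\mathbb E_0|\mathcal L_{qj}|\le\kappa^j\,e^{C_3(1+|q|)}(1+|q|)^{-|q|/C_3}.$$

In the difference of the two mixture densities, the terms with $|q|\le d$ and $j\le j_*$ cancel. Every other term has $L^1$ norm at most $2C_0^{|q|+j}\,\mathbb E_0|\mathcal L_{qj}|$. Summing these bounds proves the lemma. ■

The offsets in the following proof have a familiar form: a constant clock skew that is periodically reset, plus jitter at each tick.

**Theorem 2.** *In the linear case, let $n\ge2$, let $A_0$ have only real eigenvalues, and let $A$ be Hurwitz throughout the ball $\Theta$. For every $\Delta\in(0,h/8]$ and every $\beta>0$,*

$$\mathcal R_N(\Theta,\Delta)\ge N^{-\beta}\quad\text{for all sufficiently large }N .$$

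*This remains true if the offsets are restricted to $\delta_k^s=\delta_k^a$ for all $k$.*

*Proof.* Take $V,G,\Lambda,\omega$ from Lemma 5. Put

$$\kappa=N^{-\beta/5},\quad M=\lceil\kappa^{-2}\rceil+1,\quad a=\frac\Delta2,\quad j_*=\Big\lceil\frac{10}\beta\Big\rceil,\quad d=\Big\lceil\frac{\log N}{\sqrt{\log\log N}}\Big\rceil .$$

Constants may now depend on $\beta$. Since $e^{-C_2d}=N^{-o(1)}$, Lemma 6 applies to all $\epsilon_1,\epsilon_2=O(\kappa)$. The bound of Lemma 7 is $O(N^{-2})$.

*Step 1: Two plants.* Let plants 0 and 1 be given by (11), with the diagonal matrices

$$\Lambda^{(0)}=\Lambda+\kappa E,\qquad\Lambda^{(1)}=(1+\kappa^3)\Lambda+\kappa E .$$

Both lie in $\Theta$. Invariance of the gain under scaling gives $K(\Lambda^{(1)})=K\big(\Lambda+\kappa E/(1+\kappa^3)\big)$. By Lemma 5,

$$\|K(\Lambda^{(1)})-K(\Lambda^{(0)})\|\ge c\kappa^4 . \tag{15}$$

*Step 2: Two distributions of offsets.* Write $k=bM+i$ with $0\le i<M$. Both clocks tick at

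$$t_k=kh+S_k+\chi_k,\qquad S_k=\frac{i}{M-1}\,s_b,\qquad s_b,\chi_k\in[-a,a].$$

These offsets are bounded by $\Delta$. For plant 0, all $s_b$ and $\chi_k$ are independent and uniform. For plant 1, the $s_b$ are independent with density $\varpi_{0,-\kappa^3Mh}$. Given the $s_b$, the $\chi_k$ are independent with densities $\varpi_{\kappa^3,c_k}$, where $c_k=\kappa^3(ih+S_k)$. All these subscripts are $O(\kappa)$.

To compare the two experiments, consider (13) with

$$Z_k=\exp\big(\Lambda(T_{k+1}-T_k)+\kappa E(t_{k+1}-t_k)\big) \tag{16}$$

for two sequences $T_k$ and $t_k$. Plant 0 corresponds to $T_k=t_k$, and plant 1 to $T_k=(1+\kappa^3)t_k$. Every real configuration used below, including each reference configuration $(z,r)=(1,0)$, has all increments in $[h/2,2h]$. Its matrices $Z_k$ thus have norm at most $e^{-\omega h/4}$.

*Step 3: Replacing the jitter.* Put $\tilde t_k=kh+S_k$ and $\tilde T_k=\tilde t_k+\kappa^3bMh$. In experiment 1,

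$$(T_k-\tilde T_k,\ t_k-\tilde t_k)=\big((1+\kappa^3)\chi_k+c_k,\ \chi_k\big).$$

For $k=0,\dots,N$ in turn, replace this pair by $(\chi,\chi)$, with a fresh uniform $\chi$.

To bound the effect of one replacement, condition on all $s_b$ and on the other pairs. Set $z=e^{\omega(T_k-\tilde T_k)}$ and $r=t_k-\tilde t_k$. Only $Z_{k-1}$ and $Z_k$ depend on $(z,r)$, through the factors

$$\operatorname{diag}(z^{-n_l})\,e^{\kappa Er}\quad\text{and}\quad\operatorname{diag}(z^{n_l})\,e^{-\kappa Er}.$$

These are holomorphic for $z\ne0$ because the $n_l$ are integers, and conditions (i) and (ii) of Lemma 7 hold. The required moments agree by (12). Each replacement therefore changes the law of the data by $O(N^{-2})$.

After all these replacements, $t_k=kh+S_k+\chi_k$ and $T_k=t_k+\kappa^3bMh$. The $\chi_k$ are now independent, uniform, and independent of the $s_b$.

*Step 4: Replacing the skew.* Fix a block $b$ and condition on all other variables. Put

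$$z=e^{\omega(s_b-\kappa^3Mh)},\qquad r=s_b .$$

Only the $M$ matrices (16) of this block depend on $s_b$. Each of the first $M-1$ depends on it through the factor

$$\exp\big((\Lambda+\kappa E)\,r/(M-1)\big).$$

For complex $|r|\le1/\kappa$, this factor is $I+O(\kappa)$. These matrices thus remain uniform contractions, and they contribute $O(M\kappa^2)=O(1)$ to the sum in (ii).

At the last step of the block, the increment of $T$ contains $-(s_b-\kappa^3Mh)$, and that of $t$ contains $-s_b$. These terms give the factor $\operatorname{diag}(z^{n_l})e^{-\kappa Er}$. Hence (i) and (ii) hold, also for a final incomplete block.

By (12) and Lemma 7, replacing $(z,r)$ by $(e^{\omega s},s)$, with $s$ uniform, changes the law of the data by $O(N^{-2})$. Once this has been done for every block, the increments of $T$ and $t$ coincide and have the distribution of experiment 0.

*Step 5: Conclusion.* There were $O(N)$ replacements, so the two experiments differ by $O(1/N)$ in total variation, for every learner. By the triangle inequality, the sum of the learner's expected errors in the two experiments is at least

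$$\big(1-O(1/N)\big)\,\|K(\Lambda^{(1)})-K(\Lambda^{(0)})\| .$$

The random offsets are independent of the noise and of the learner's randomness. The worst case over deterministic offsets is therefore at least the average over them. By (15), $\mathcal R_N\ge cN^{-4\beta/5}\ge N^{-\beta}$. ■

### D. The Dichotomy

**Theorem 3.** *In the linear case, let $n\ge2$, let Assumption 1 hold, and let $h|\operatorname{Im}\lambda|<\pi$ for every eigenvalue $\lambda$ of $A_0$. There are $r_0,\Delta_0>0$ such that, whenever $\Theta$ has radius in $(0,r_0]$ and $\Delta\in(0,\Delta_0]$, we have $\mathcal R_N(\Theta,\Delta)\to0$ and*

$$\lim_{N\to\infty}\frac{-\log\mathcal R_N(\Theta,\Delta)}{\log N}=\begin{cases}1/2,&\text{if }A_0\text{ has a non-real eigenvalue},\\[2pt] 0,&\text{if all eigenvalues of }A_0\text{ are real}.\end{cases}$$

*Proof.* By Lemma 1 and Theorems 1–2, it remains only to show that $\mathcal R_N\ge cN^{-1/2}$.

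The gain is analytic on the connected set of pairs $(A,B)$ with $A$ Hurwitz, and it vanishes exactly when $B=0$. Its differential is therefore nonzero at some interior point $\theta$ of $\Theta$. For a small fixed $c'>0$, choose $\theta'$ with $|\theta'-\theta|=c'N^{-1/2}$ and $\|K_{\theta'}-K_\theta\|\ge c|\theta'-\theta|$, and set all offsets to zero.

Under the same bounded inputs, the states of the two plants differ by at most $C|\theta'-\theta|$. By the chain rule, the Kullback–Leibler divergence between the two data laws is at most $CN|\theta'-\theta|^2=Cc'^2$. For small $c'$, Pinsker's inequality bounds their total variation distance by $1/2$. The argument of Step 5 above completes the proof. ■

*Remark 1.* The slow rate requires both clocks to be inexact. Suppose that $\delta^s\equiv0$ or $\delta^a\equiv0$, and take $H\ge n+2$. Then the $\nu_k$ are translates of $\nu_1$, up to $O(1/N)$ in total variation. With $\Phi$ and $G$ as in Lemma 1, Lemma 2 estimates the matrices

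$$Y_k=G-\Phi^k\Psi G,\qquad\Psi=\int e^{A(\tau-h)}\,\mathrm d\nu_1=I+O(\Delta).$$

They satisfy $Y_{k+2}-Y_{k+1}=\Phi(Y_{k+1}-Y_k)$ and $Y_2-\Phi Y_1=(I-\Phi)G$. The first $n$ differences form the matrix $\Phi\Psi(I-\Phi)[G,\dots,\Phi^{n-1}G]$, which has full row rank uniformly. Solving these equations gives the rate $N^{-1/2+o(1)}$ in both cases of Theorem 3. Whether one clock may be taken as physical time, as the sensor clock is in [1], can thus change the exponent. □

*Remark 2.* Suppose that a known feedback $-K_0x$ can be added to the input in continuous time, without passing through the clocks. For any controllable $(A_0,B_0)$ with $n\ge2$, stable or not, pole placement gives a Hurwitz matrix $A_0-B_0K_0$ with a non-real pair of eigenvalues and no aliasing. Lemma 1 and Theorem 1 apply to $(A-BK_0,B)$, and give the local rate $N^{-1/2+o(1)}$ for $(A,B)$ and its optimal gain. An underdamped initial policy therefore removes the obstruction of Theorem 2. □

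## IV. Examples

Consider first the mass-spring-damper

$$\ddot q+2\varsigma\dot q+q=u,\qquad x=(q,\dot q),\qquad \varsigma>0,\quad h<\pi,$$

as the nominal plant, with all entries of $(A,B)$ uncertain. By Theorem 3, the local minimax exponent for small positive offset bounds is $1/2$ when $\varsigma<1$, and $0$ when $\varsigma\ge1$. An expected gain error $\epsilon$ thus requires $\epsilon^{-2-o(1)}$ samples below critical damping. At and above critical damping, no polynomial in $1/\epsilon$ suffices.

For a nonlinear example, consider the Duffing oscillator

$$\ddot q=-\theta_1q-\theta_2\dot q-\theta_4q^3+\theta_3u .$$

Let the nominal values satisfy $\theta_1,\theta_2,\theta_3>0$, $\theta_2^2<4\theta_1$ and $h\sqrt{\theta_1}<\pi$. By Lemma 1, the conditions of Assumption 2 with $j=1$ force $\vartheta_1=\vartheta_2=\vartheta_3=b=0$. The coefficient $X_3$ is linear in $\theta_4$, and its first component tends to $-\theta_4\theta_3^3v^3/\theta_1^4$ as $\tau\to\infty$. The conditions with $j=3$ then force $\vartheta_4=0$. By Theorem 1(b), all four parameters can be learned locally at the rate $N^{-1/2+o(1)}$, under any sufficiently small fixed offset bound.

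## V. Conclusion

Under the stated stability, controllability and identifiability conditions, small offsets that do not depend on the exploration or the noise impose no limit on the accuracy of learning. For linear plants of order at least two, their cost in data is decided by the spectrum. One oscillatory mode preserves the exponent $1/2$, while a real spectrum excludes every polynomial rate.

The results are asymptotic and local, and the hard plants in Theorem 2 vary with $N$. Open questions include the pointwise rate at a fixed plant with real poles, the effect of process noise, and the case of a separate clock for every sensor.
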